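# The Log-Euclidean Distance between Sample Covariance Matrices: Arbitrary Covariances, Critical Sample Sizes and Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-Euclidean distance between two independent sample covariance matrices is known to have a deterministic equivalent when the population eigenvalues stay in a compact subset of $(0,\infty)$ and the ratio of the dimension $M$ to the sample size $N$ stays away from one. This paper removes both restrictions, for data with only finite variance. For Gaussian data it also determines, up to absolute constants, the worst-case finite-sample error of the approximation. This error has order $1/\sqrt{M(N-M+1)}$ if $N\ge M$, and order $(\log M+|\log\gamma_N|)/\sqrt M$ if $\sqrt M\le N<M$, where $\gamma_N$ is the $N$th largest population eigenvalue. No other deterministic approximation has a smaller worst-case order.

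## I. Introduction

Many clustering and classification methods compare data sets through their covariance matrices. The log-Euclidean metric [1] is a common choice, partly because it treats large and small eigenvalues on an equal footing. In practice it is evaluated on two $M\times M$ sample covariance matrices (SCMs), which gives
$$
\hat d=\frac1M\operatorname{tr}\big[(\operatorname{Log}\hat R_1-\operatorname{Log}\hat R_2)^2\big].\tag{1}
$$
Here $\operatorname{Log}x=\log x$ for $x>0$ and $\operatorname{Log}0=0$, so that singular SCMs are allowed.

When the sample sizes $N_1,N_2$ are comparable to $M$, (1) does not approach the distance between the true covariances. Corrected estimators of covariance distances were developed in [2], [3] for the oversampled regime. For plug-in distances such as (1), Pereira, Mestre and Gregoratti [4] obtained a deterministic equivalent $\bar d$ as a contour integral, together with a central limit theorem. Mestre and Pereira [5] then evaluated $\bar d$ in closed form for the log-Euclidean metric.

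Both [4] and [5] require the population eigenvalues to be bounded above and away from zero, which excludes strong spikes and decaying spectra. They also require $M/N_j\to c_j\ne1$, and [4] explicitly leaves $c_j=1$ aside. Quantitative approximations are available for resolvents on compact sets of spectral parameters [6], and for ridge regression with decaying spectra [7]. The logarithm, however, integrates the resolvent over all scales, and the relevant range of scales grows without bound with the condition number.

The objective of this paper is to establish the deterministic equivalent without these two restrictions, and to find its worst-case accuracy. Two observations make this possible. First, after multiplication by a log-logistic variable, the bias of (1) becomes an integral that does not depend on the population spectrum. Second, the fluctuations of (1) can be controlled in the affine-invariant metric, where the population covariance acts as an isometry.

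## II. Statistical Model and Deterministic Equivalent

For $j\in\{1,2\}$ let $\hat R_j=N_j^{-1}R_j^{1/2}X_jX_j^HR_j^{1/2}$. We use the following assumptions.

**(As1)** $X_j$ is the upper left $M\times N_j$ corner of an infinite array of i.i.d. real or complex variables with zero mean and unit variance. The two arrays are independent.

**(As2)** $R_j$ is any deterministic positive definite matrix, and may depend arbitrarily on $M$. Its eigenvalues are $\gamma_1^{(j)}\ge\dots\ge\gamma_M^{(j)}>0$, with orthonormal eigenvectors $e_i^{(j)}$.

**(As3)** $0<\inf_M N_j/M\le\sup_M N_j/M<\infty$.

We call the data *Gaussian* if, for each $j$, either $X_j$ is circular complex Gaussian, or $X_j$ is real Gaussian and $R_j$ is real. We omit $j$ when only one sample is involved. Put $m=\min(M,N)$ and, for $\kappa>0$,
$$
s(\kappa)=\sum_{i=1}^M\frac{\gamma_i}{\gamma_i+\kappa},\qquad \theta(\kappa)=\kappa\Big(1-\frac{s(\kappa)}N\Big).\tag{2}
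$$
For $t>0$ the equation $\theta(\kappa)=t$ has a unique solution $\kappa(t)>0$. By [8, Theorem 2.4], there are probability measures $\bar\mu_i$ on $[0,\infty)$ such that
$$
\int\frac{x}{x+t}\,d\bar\mu_i(x)=\frac{\gamma_i}{\gamma_i+\kappa(t)},\qquad t>0.\tag{3}
$$
Their Stieltjes transforms are the eigenvalues of the deterministic resolvent used in [4], [5]. Define
$$
\beta_i=\int\operatorname{Log}x\,d\bar\mu_i,\qquad \Theta=\sum_i\beta_ie_ie_i^H,\qquad \alpha=\frac1M\sum_i\int\operatorname{Log}^2x\,d\bar\mu_i,
$$
$$
\bar d=\alpha^{(1)}-\frac2M\operatorname{tr}\big[\Theta^{(1)}\Theta^{(2)}\big]+\alpha^{(2)}.\tag{4}
$$
Jensen's inequality gives $\bar d\ge0$. If $N_1,N_2\neq M$, Cauchy's formula shows that (4) is exactly the quantity evaluated in [5].

## III. Validity and Accuracy of $\bar d$ for Arbitrary Covariances

We first express $\bar d$ in a form that covers all sample sizes. Let $\xi$ be a standard logistic variable, so that $\mathbb P(e^\xi>t)=1/(1+t)$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\pi^2/3$. For copies $\xi_i$ of $\xi$, set
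$$
V_i=\gamma_ie^{\xi_i},\qquad n_i=N-s(V_i),\qquad \bar T_i=\theta(V_i)_+=V_i(n_i)_+/N.
$$
Since $\sum_i\mathbb P(V_i>\kappa)=s(\kappa)$, we have, whatever the spectrum of $R$,
$$
\sum_i\mathbb P(n_i\in\cdot\,)=\text{Lebesgue measure on }(N-M,N).\tag{5}
$$
In particular, $\operatorname{Log}\bar T_i$ has finite moments and $\sum_i\mathbb P(\bar T_i>0)=m$.

If $x\sim\bar\mu_i$ is independent of $\xi$, then (3) says that $xe^\xi$ has the law of $\bar T_i$. Comparing the first two moments of their logarithms gives
$$
\beta_i=\int_{\theta>0}\frac{\gamma_i\log\theta(\kappa)}{(\gamma_i+\kappa)^2}\,d\kappa,\qquad
\alpha=\frac1M\sum_i\int_{\theta>0}\frac{\gamma_i\log^2\theta(\kappa)}{(\gamma_i+\kappa)^2}\,d\kappa-\frac{\pi^2m}{3M}.\tag{6}
$$
Thus $\bar d$ is finite also when $N_j=M$.

To state the results, let $\ell_j=0$ if $N_j\ge M$, and $\ell_j=|\log\gamma^{(j)}_{N_j}|$ if $N_j<M$.

**Theorem 1.** *Under (As1)–(As3), with probability one,*
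$$
\frac{\sqrt{\hat d}-\sqrt{\bar d}}{1+\ell_1+\ell_2}\longrightarrow0\qquad(M\to\infty).
$$

When $N_1,N_2\ge M$, the absolute error of the distance therefore vanishes for every sequence of covariance matrices. If the spectra stay in a compact subset of $(0,\infty)$, then $\ell_j$ is bounded, and so is $\bar d$ by (5) and (6). We recover the convergence $\hat d-\bar d\to0$ of [4], [5], now including $c_j=1$. The terms $\ell_j$ appear because (1) is not scale invariant when an SCM is singular.

The second result is non-asymptotic and does not use (As3). Define
$$
r_j=\begin{cases}(N_j-M+1)^{-1/2},&N_j\ge M,\\ \log M+\ell_j,&N_j<M.\end{cases}
$$

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds for Gaussian data, all $M\ge1$ and all $N_1,N_2\ge2$.*

*(a) For all positive definite $R_1,R_2$,*
$$
\Big[\mathbb E\big(\sqrt{1+\hat d}-\sqrt{1+\bar d}\,\big)^2\Big]^{1/2}\le C\,\frac{r_1+r_2}{\sqrt M}.
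$$

*(b) Suppose that $N_1,N_2\ge\sqrt M$, and prescribe any value $\ell_j\ge0$ for each $j$ with $N_j<M$. There are $R_1,R_2$ with these values for which the standard deviation of $\sqrt{1+\hat d}$ is at least $c(r_1+r_2)/\sqrt M$.*

By (b), replacing $\bar d$ with another deterministic quantity cannot improve the order in (a). If $N=\min(N_1,N_2)\ge M$, part (a) implies
$$
\mathbb E|\hat d-\bar d|\le C\sqrt{\frac{1+\bar d}{M(N-M+1)}},
$$
with no dependence on condition numbers. Theorem 2 concerns the worst case, and particular covariances can have smaller errors. For example, the fluctuations in the setting of [4] have order $1/M$ even when $N_j<M$.

Part (b) is proved in the next section. Part (a) and Theorem 1 are proved in the Appendix.

## IV. Evaluation in Extreme Scenarios

Consider first $R_1=R_2=I$ and $N_1=N_2=M$. Then $\bar T_i$ has the law of $u^2/(1-u)$ with $u$ uniform on $(0,1)$. Hence $\beta_i=-1$ and $\alpha=2+\pi^2/3$. Theorem 1 gives $\hat d\to2+2\pi^2/3\approx8.58$, although the true distance is zero.

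We next construct the scenarios that prove Theorem 2(b). Assume $r_1\ge r_2$ and write $L_j=\operatorname{Log}\hat R_j$. Fix $R_1$ and a real unit vector $v$, and take $R_2=e^{\ell_2}(I+(e^x-1)vv^H)$ with $x>0$. By (14) in the Appendix, $\|L_2-xvv^H\|_F$ is bounded by a square integrable variable that does not depend on $x$. Expanding the square root and using dominated convergence,
$$
\sqrt{M(1+\hat d)}-v^HL_2v+v^HL_1v\to0
$$
in mean square as $x\to\infty$. By independence, $\liminf_x M\operatorname{Var}\sqrt{1+\hat d}\ge\operatorname{Var}(v^HL_1v)$. It remains to choose $R_1$ and $v$ so that the last variance is at least $cr_1^2$.

Drop the index, take $R$ diagonal, and let $g_i^H$ be the rows of $X$. The spectral measure $\mu_i$ of $\hat R$ at $e_i$ satisfies
$$
\int\frac{x\,d\mu_i(x)}{x+t}=\frac{\gamma_iq_i}{1+\gamma_iq_i},\qquad q_i=g_i^H\Big(NtI+\sum_{k\ne i}\gamma_kg_kg_k^H\Big)^{-1}g_i.\tag{7}
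$$
We take $v=e_m$ and let a parameter $y$ tend to infinity. In both cases below, for fixed $X$, the first moment of $\mu_m$ does not depend on $y$, and the positive eigenvalues of $\hat R$ stay away from zero. Convergence in (7) for all $t>0$ therefore implies convergence of $v^HLv=\int\operatorname{Log}x\,d\mu_m$.

If $N\ge M$, take $R=\operatorname{diag}(yI_{M-1},1)$. Then $q_M\to\chi/(Nt)$, where $\chi$ is the squared norm of a standard Gaussian vector of dimension $N-M+1$. Hence $v^HLv\to\log(\chi/N)$, whose variance is at least $1/(N-M+1)$.

If $N<M$, take $R=\operatorname{diag}(yI_{N-1},e^{-\ell}I_2,y^{-1}I_{M-N-1})$. Let $\zeta=(\zeta_1,\zeta_2)$ contain the components of $g_N,g_{N+1}$ along a unit normal to $g_1,\dots,g_{N-1}$. Then $\zeta$ is standard Gaussian and $q_N\to|\zeta_1|^2/(Nt+e^{-\ell}|\zeta_2|^2)$, so
$$
v^HLv\to\frac{|\zeta_1|^2}{\|\zeta\|^2}\big(\log\|\zeta\|^2-\ell-\log N\big).
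$$
The two factors are independent and nondegenerate. The limit thus has variance at least $c(\ell+\log N)^2\ge cr^2/4$.

In both cases Fatou's lemma transfers the bound, with a smaller constant, to large finite $y$. This proves Theorem 2(b). ∎

## V. Conclusions

The deterministic equivalent of the log-Euclidean distance remains valid for arbitrary covariance matrices and at the critical sample size. In the undersampled regime, only one eigenvalue of each covariance enters the error bound. For Gaussian data we have given matching upper and lower bounds on the worst-case error. Optimal rates for non-Gaussian data are not addressed here.

## Appendix: Derivation of Theorems 1 and 2(a)

Write $S=\hat R$, $L=\operatorname{Log}S$ and $W=XX^H/N$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a scalar random variable. Constants are absolute except in Part E.

### A. Matrix inequalities

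The affine-invariant distance $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ is the geodesic distance for the length element $\|A^{-1/2}\,dA\,A^{-1/2}\|_F$. It is invariant under congruences and dominates $\|\log A-\log B\|_F$ [9, Sec. 6.1]. Hence $A\mapsto\log(R^{1/2}AR^{1/2})$ is 1-Lipschitz from $\delta$ to the Frobenius norm. If $\Sigma=XX^H+D$ with $D\succeq0$ fixed, then $\|\Sigma^{-1/2}X\|\le1$, so
$$
\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F\le2\|\Sigma^{-1/2}\,dX\|_F.\tag{8}
$$

For $\tau>0$ and $x\ge0$ put $f_\tau(x)=\log(x+\tau)-\tau\log\tau/(x+\tau)$. This is a $(1+|\log\tau|)$-Lipschitz function of $\log(x+\tau)$. Scalar Lipschitz bounds carry over to Hermitian matrices in the Frobenius norm, so
$$
\|f_\tau(A)-f_\tau(B)\|_F\le(1+|\log\tau|)\,\delta(A+\tau I,B+\tau I).\tag{9}
$$
Also $f_\tau(0)=0$, and for $x>0$ and $h=\tau/(x+\tau)$,
$$
|f_\tau(x)-\log x|\le\log(1+\tfrac\tau x)+h|\log\tau|,\qquad h\le\log(1+\tfrac\tau x)\le h\big(1+\log(1+\tfrac\tau x)\big).\tag{10}
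$$

Let $U=[e_1,\dots,e_m]$, $\Pi=UU^H$ and $\Pi^\perp=I-\Pi$. Let $\sigma_1\le\dots\le\sigma_m$ be the eigenvalues of $U^HWU$. Suppose for now that $N<M$ and $\sigma_1>0$. Directly from (2),
$$
\frac{N\gamma_N}{\gamma_N+\kappa}\le s(\kappa)\le N-1+\frac{M\gamma_N}\kappa.\tag{11}
$$
Since $X^HRX\succeq\gamma_NX^H\Pi X$, the $k$th smallest positive eigenvalue of $S$ is at least $\gamma_N\sigma_k$. For $v_1=\Pi v$ and $v_2=\Pi^\perp v$,
$$
v_1^HWv_1\le2v^HWv+2v_2^HWv_2.\tag{12}
$$
This gives $W+\Pi^\perp\succeq2I/Z$, where $Z=6(1+\|W\|)(1+1/\sigma_1)$. The matrix $S+\gamma_NI$ dominates both $R^{1/2}(W+\Pi^\perp)R^{1/2}$ and $\gamma_NI$. Hence
$$
Z^{-1}(R+\gamma_NI)\preceq S+\gamma_NI\preceq Z(R+\gamma_NI),\qquad |\operatorname{Log}x-\log(x+\gamma_N)|\le\ell+\log Z,\tag{13}
$$
where the second bound holds for every eigenvalue $x$ of $S$. Operator monotonicity of the logarithm, and the Lipschitz property above for $N\ge M$, give
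$$
\|L-\log(R+\gamma_NI)\|\le\ell+2\log Z\ \ (N<M),\qquad \|L-\log R\|_F\le\|\log W\|_F\ \ (N\ge M).\tag{14}
$$

When $N<M$, call a variable $J\ge0$ *logarithmic* if $\mathbb Ee^{cJ}\le M^C$. A sum of boundedly many such variables is logarithmic. Splitting at $J=C'\log M$ shows that, for any random $0\le H\le M$,
$$
\mathbb E[(\ell+J)^2H]\le Cr^2(\mathbb EH+1/M).\tag{15}
$$
For Gaussian data $\log Z$ is logarithmic. Indeed, $\mathbb E\|W\|\le M$, and $1/\sigma_1\le\operatorname{tr}(U^HWU)^{-1}$. The last trace is a sum of $N$ variables, each distributed as $N/|\zeta|^2$ with $\zeta$ a standard Gaussian scalar.

In Parts B–D the data are Gaussian, and we work in the eigenbasis of $R$.

### B. The mean resolvent

Fix $\lambda>0$ and put $K=\lambda I_N+\sum_i\gamma_ig_ig_i^H$ and $H_i=\gamma_ig_i^HK^{-1}g_i$. Thus $H_i$ is the integral in (7) at $t=\lambda/N$. For $\nu>0$ let $\kappa_\nu$ solve $\lambda/\kappa+s(\kappa)=\nu$, and set $\kappa_\nu=\infty$ for $\nu\le0$.

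Approximations of expected projections by such ridge-type expressions appear in [10]. We need a version without spectral conditions. Its proof uses ratios of elementary symmetric polynomials, as in volume sampling [11], and a mean–mode comparison in the spirit of [12].

**Lemma 1.** *If $g$ is a standard Gaussian vector independent of $K$, then*
$$
\mathbb E\frac1{g^HK^{-1}g}\le\kappa_{N-3},\qquad \frac{\gamma_i}{\gamma_i+\kappa_{N-3}}\le\mathbb EH_i\le\frac{\gamma_i}{\gamma_i+\kappa_{N+3}}.
$$

*Proof.* Write $e^{\lambda z}\prod_i(1+\gamma_iz)=\sum_\nu a_\nu z^\nu$ and $\rho_\nu=a_\nu/a_{\nu-1}$, with $\rho_0=\infty$. A superscript $[i]$ means that $\gamma_i$ is deleted. The identities $\nu a_\nu=\lambda a_{\nu-1}+\sum_i\gamma_ia^{[i]}_{\nu-1}$ and $a_\nu=a_\nu^{[i]}+\gamma_ia^{[i]}_{\nu-1}$ give, for $\nu\ge1$,
$$
\nu\rho_\nu=\lambda+\sum_i\frac{\gamma_i\rho^{[i]}_{\nu-1}}{\gamma_i+\rho^{[i]}_{\nu-1}},\qquad \nu=\frac\lambda{\rho_\nu}+\sum_i\frac{\gamma_i}{\gamma_i+\rho^{[i]}_\nu}.\tag{16}
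$$
The coefficient sequences are convolutions of log-concave sequences, hence log-concave. Therefore $\rho_{\nu+1}\le\rho_\nu$. Also $\rho_{\nu+1}\le\rho_\nu^{[i]}$, since $\rho_{\nu+1}$ is a weighted average of $\rho^{[i]}_{\nu+1}$ and $\rho^{[i]}_\nu$. The second identity in (16) now gives $\rho_{\nu+1}\le\kappa_\nu$.

We show by induction on $N\ge2$, simultaneously for all finite lists $(\gamma_i)$, that $\mathbb E(g^HK^{-1}g)^{-1}\le\rho_{N-2}$. The case $N=2$ is trivial. By rotational invariance, $g^HK^{-1}g$ has the law of $\|g\|^2(K^{-1})_{NN}$, and $\mathbb E\|g\|^{-2}\le1/(N-2)$. Let primes refer to the first $N-1$ samples. The Schur complement formula and (7) yield
$$
\mathbb E\frac1{(K^{-1})_{NN}}=\lambda+\sum_i\gamma_i\mathbb E(1-H_i')=\lambda+\sum_i\mathbb E\frac{\gamma_i/q_i'}{\gamma_i+1/q_i'}.
$$
The induction hypothesis gives $\mathbb E(1/q_i')\le\rho^{[i]}_{N-3}$. By Jensen's inequality and (16), the right side is at most $(N-2)\rho_{N-2}$. This completes the induction and proves the first claim.

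Deleting $\gamma_i$ decreases $\kappa_\nu$, so $\mathbb E(1/q_i)\le\kappa_{N-3}$. Jensen's inequality applied to $H_i=\gamma_i/(\gamma_i+1/q_i)$ gives the lower bound on $\mathbb EH_i$.

For the upper bound, first let $M>N+3$, and let $P$ project onto the range of $R^{1/2}X$. Then $I-P$ is distributed as the corresponding projection for covariance $R^{-1}$ and $M-N$ samples. The lower bound for that model, with $\lambda\downarrow0$, reads $1-\mathbb EP_{ii}\ge\kappa/(\gamma_i+\kappa)$, where $s(\kappa)=N+3$.

For general $M$, apply this after appending $k$ eigenvalues equal to $\lambda/k$, and let $k\to\infty$. The new rows contribute $\lambda I$ to $X^HRX$ in the limit, so $P_{ii}\to H_i$. They contribute $\lambda/\kappa$ to $s(\kappa)$ in the limit. Bounded convergence concludes the proof. ∎

### C. The bias

**Lemma 2.** $\big|\sqrt{1+\mathbb E\hat d}-\sqrt{1+\bar d}\,\big|\le C(r_1+r_2)/\sqrt M$.

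*Proof.* Draw $x_i$ from $\mathbb E\mu_i$, and let $T_i$ have the law of $x_ie^\xi$, with $\xi$ independent. Then $\mathbb P(T_i>t)=\mathbb EH_i$ for $\lambda=Nt$. By Lemma 1, the quantile coupling of $T_i$ with $V_i$ satisfies
$$
V_i(n_i-3)_+\le NT_i\le V_i(n_i+3)_+.\tag{17}
$$
Changing signs of rows of $X$ shows that $\mathbb EL$ is diagonal, and its entries are $\mathbb E\operatorname{Log}T_i$. Put $u=\sum_i\operatorname{Var}\operatorname{Log}T_i$ and $\bar u=\sum_i\operatorname{Var}\operatorname{Log}\bar T_i$. Since $S$ has rank $m$,
$$
\mathbb E\|L-\mathbb EL\|_F^2=u-\pi^2m/3,\qquad M\alpha-\|\Theta\|_F^2=\bar u-\pi^2m/3\ge0.
$$
With $c_0=\pi^2(m_1+m_2)/3\le9M$, independence gives
$$
M\mathbb E\hat d+c_0=\|\mathbb EL_1-\mathbb EL_2\|_F^2+u_1+u_2,\qquad M\bar d+c_0=\|\Theta^{(1)}-\Theta^{(2)}\|_F^2+\bar u_1+\bar u_2.
$$
For $a,b\ge0$ we have $|\sqrt{a+M}-\sqrt{b+M}|\le3|\sqrt{a+c_0}-\sqrt{b+c_0}|$. By the triangle inequality, it suffices to prove, for each sample,
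$$
\|\mathbb EL-\Theta\|_F^2+(\sqrt u-\sqrt{\bar u})^2\le Cr^2.\tag{18}
$$

Let $\epsilon_i=\operatorname{Log}T_i-\operatorname{Log}\bar T_i$. The left side of (18) is at most $\sum_i\mathbb E\epsilon_i^2$. By (17), $\epsilon_i=0$ if $n_i\le-3$, and $|\epsilon_i|\le6/n_i$ if $n_i\ge4$. Thus (5) gives
$$
\sum_i\mathbb E[\epsilon_i^2;\,n_i\ge4]\le\frac{36}{\max(4,N-M)}\le Cr^2.\tag{19}
$$
This settles the case $N\ge M+4$. Otherwise put $\epsilon_i'=\epsilon_i\mathbf 1_{\{-3<n_i<4\}}$ and $p_i=\mathbb P(-3<n_i<4)$. By (5), $\sum_ip_i\le7$, and each $n_i$ has density at most one.

*The case $M\le N\le M+3$.* Here $n_i>0$, and on $\{n_i<4\}$,
$$
\log(NT_i/\gamma_i)-\xi_i-\log4\le\epsilon_i\le\log(1+3/n_i).
$$
The other $M-1$ rows have a common unit normal. Hence $q_i\ge|\zeta|^2/\lambda$ for a standard Gaussian scalar $\zeta$, and
$$
\mathbb P(NT_i/\gamma_i\le y)\le\mathbb E\frac y{y+|\zeta|^2}\le C\sqrt y.
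$$
It follows that $\|\epsilon_i'\|_4\le C$. Consequently $\sum_i(\mathbb E\epsilon_i')^2\le C\sum_ip_i\le C$, which together with (19) bounds the first term of (18).

For the second term, let $u'=\sum_i\operatorname{Var}(\log\bar T_i+\epsilon_i')$. By (19), $|\sqrt u-\sqrt{u'}|\le C$. Put $b_i=\|\log\bar T_i-\beta_i\|_4\le2\|\xi_i+\log(n_i/N)\|_4$. Then (5) gives $\sum_ib_i^4\le CM$. Hölder's inequality yields
$$
|u'-\bar u|\le C\sum_i\sqrt{p_i}\,(1+b_i)\le C\sqrt M.
$$
Since $\bar u\ge\pi^2M/3$, we get $|\sqrt{u'}-\sqrt{\bar u}|\le C$, as required.

*The case $N<M$.* We claim that $\operatorname{Log}T_i$ and $\operatorname{Log}\bar T_i$ are both within $\ell+J$ of $z_i=\log(\gamma_i+\gamma_N)$, for some logarithmic $J$.

For $T_i$ this is a property of its law, so we may take $T_i=x_ie^\xi$ with $x_i\sim\mu_i$ conditionally on $X$. The matrix inequalities in (13) and their inverses give
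$$
\int\Big(\frac{x+\gamma_N}{\gamma_i+\gamma_N}\Big)^{\pm1}d\mu_i(x)\le Z.
$$
Hence $|\log(x_i+\gamma_N)-z_i|$ is logarithmic, and the second part of (13) proves the claim.

For $\bar T_i$ we use (11). If $n_i>0$, then $V_i\ge(V_i+\gamma_N)n_i/N$. Therefore $|\log\bar T_i-z_i|\le|\xi_i|+2\log(N/n_i)$, which is logarithmic on this event because $n_i$ has bounded density. If $n_i\le0$, then $\operatorname{Log}\bar T_i=0$ and $V_i\le M\gamma_N$, so $|z_i|\le\ell+\log(2M)+|\xi_i|$.

The claim and (15) give $\sum_i\mathbb E\epsilon_i'^2\le Cr^2\sum_i(p_i+1/M)\le Cr^2$. ∎

### D. The variance

We use the Brascamp–Lieb inequality [13]. For a density $e^{-\Psi}$ on a convex domain with $\nabla^2\Psi\succ0$, it states that $\operatorname{Var}\varphi\le\mathbb E\langle\nabla\varphi,(\nabla^2\Psi)^{-1}\nabla\varphi\rangle$. See [14] for a related use of the Hessian norm to obtain dimension-free bounds.

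**Lemma 3.** *Let $0\le k\le\min(M,N-2)$, and let $D\succeq0$ be diagonal with its last $M-k$ entries positive. Let $B$ be the lower right block of order $M-k$ of $\Sigma^{-1}$, where $\Sigma=XX^H+D$. If $F$ is 1-Lipschitz for $\delta$, then*
$$
\operatorname{Var}F(\Sigma)\le4\,\mathbb E\|B\|+\frac{4(1+\mathbb E\operatorname{tr}B)}{N-k-1}.
$$

*Proof.* Split $X$ into its first $k$ rows $X_a$ and the remaining rows $X_b$. By (8), the gradient of $F$ in $X_b$ has norm at most $2\|B\|^{1/2}$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(F\mid X_a)\le4\mathbb E\|B\|$.

By block inversion, $B=(D_b+X_bQX_b^H)^{-1}$, where $Q\succeq0$ depends only on $X_a$ and $D$. We have
$$
\mathbb E[X_b^HBX_b\mid X_a]\preceq\mathbb E[\operatorname{tr}B\mid X_a]\,I.\tag{20}
$$
To see this, rotate so that $Q$ is diagonal. The off-diagonal entries on the left vanish under sign changes of columns. For a column $z$ of $X_b$ with weight $Q_{ll}$, Gaussian integration by parts gives
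$$
\mathbb E\,z^HBz=\mathbb E\big[\operatorname{tr}B-Q_{ll}(z^HBz\operatorname{tr}B+z^HB^2z)\big]\le\mathbb E\operatorname{tr}B
$$
conditionally on $X_a$. The term $z^HB^2z$ is absent in the complex case.

By rotational invariance, $\varphi=\mathbb E[F\mid X_a]$ is a function of $W_a=X_aX_a^H$. Every tangent vector at $W_a$ is generated by $dX_a=X_aA$, with $A$ Hermitian and supported on the row space of $X_a$, and its $\delta$-length is $2\|A\|_F$. With $X_b$ fixed, we have $dX=XA-\binom0{X_bA}$. By (8), the length of $d\Sigma$ is at most $2\|A\|_F+2\|B^{1/2}X_bA\|_F$. Averaging and using (20),
$$
|\nabla\varphi|_\delta\le1+\mathbb E[\operatorname{tr}B\mid X_a]^{1/2}.
$$
The density of $W_a$ is proportional to $(\det W_a)^be^{-c\operatorname{tr}W_a}$, with $b=(N-k-1)/2$ for real data and $b=N-k$ for complex data. The Hessian of its negative logarithm is $b$ times the affine-invariant metric. Hence $\operatorname{Var}\varphi\le b^{-1}\mathbb E|\nabla\varphi|_\delta^2$, which completes the proof. ∎

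**Lemma 4.** *If $F$ is 1-Lipschitz for the Frobenius norm, then $\operatorname{Var}F(L)\le Cr^2$.*

*Proof.* If $N\ge M$, then $F(L)$ is a 1-Lipschitz function of $XX^H$ for $\delta$. For $N\ge M+2$, use Lemma 3 with $k=M$ and $D=0$.

For $N\in\{M,M+1\}$, use $k=N-2$ and $D=\operatorname{diag}(0_k,I)$, so that $B\preceq I$. Replacing $XX^H$ by $\Sigma$ costs $\delta(XX^H,\Sigma)=\|\log(I+\Omega^{-1})\|_F$. Here the Schur complement $\Omega$ is a Wishart matrix of order at most two with two degrees of freedom, so the cost is bounded in $L^2$.

Now let $N<M$. Choose $\lambda$ with $s(\lambda)=N-\frac12$, and put $\tau=\lambda/N$. Then $\kappa_{N+1/2}=\lambda$, and (11) gives $\gamma_N/(2M^2)\le\tau\le2M\gamma_N$. In particular, $1+|\log\tau|\le Cr$.

*Step 1: regularization.* Let $H=N-\sum_iH_i$, which is the sum of $\tau/(x+\tau)$ over the positive eigenvalues $x$ of $S$. Lemma 1 gives $\mathbb EH\le3+\lambda/\kappa_{N-3}\le4$. By (10) and (15),
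$$
\mathbb E\|L-f_\tau(S)\|_F^2\le\mathbb E\big[\big(1+|\log\tau|+\log(1+2M/\sigma_1)\big)^2H\big]\le Cr^2.
$$
Append ten independent Gaussian columns $X''$ to obtain $X'=[X,X'']$, and put $S'=R^{1/2}X'X'^HR^{1/2}/N$. The difference $S'-S$ has rank at most ten. By (13), $0\preceq S'-S\preceq2M^2Z\|X''\|^2(S+\tau I)$. Treating the two terms of $f_\tau$ separately,
$$
\|f_\tau(S')-f_\tau(S)\|_F\le\sqrt{10}\,\big[\log(1+2M^2Z\|X''\|^2)+|\log\tau|\big].
$$
The right side has $L^2$ norm at most $Cr$.

By (9), $F(f_\tau(S'))$ is a $Cr$-Lipschitz function of $\Sigma=X'X'^H+\lambda R^{-1}$ for $\delta$. It is therefore enough to find $k$ for which the bound of Lemma 3, with $N+10$ samples, is at most $C$.

*Step 2: choice of $k$.* Put
$$
w=\sum_i\frac{\gamma_i\lambda}{(\gamma_i+\lambda)^2}<N,\qquad p=\lceil w/16\rceil,\qquad k_0=\#\{i:\gamma_i>\lambda\},\qquad k=\min(k_0,N-p).
$$
The denominator in Lemma 3 is at least $p$, so we need $\mathbb E\|B\|\le C$ and $\mathbb E\operatorname{tr}B\le Cp$.

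Since $\Sigma^{-1}\preceq R/\lambda$, its block on the indices $i>k_0$ has norm at most $1$ and trace at most $4w$. Also $k_0\le s(\lambda)+2w$, so the indices $k<i\le k_0$ can be split into at most $33$ groups of size at most $p$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. It remains to prove $\mathbb E\|(\Sigma^{-1})_{\mathcal{II}}\|\le C$ for each group $\mathcal I$.

*Step 3: one group.* Let $K_{\mathcal I}$ be the matrix $K$ built from the rows of $X'$ outside $\mathcal I$. Block inversion gives
$$
(\Sigma^{-1})_{\mathcal{II}}\preceq\lambda^{-1}\big(X'_{\mathcal I}K_{\mathcal I}^{-1}X_{\mathcal I}'^H\big)^{-1}.
$$
Extend $X'_{\mathcal I}$ by independent Gaussian rows to a matrix $G$ with $8p<N+10$ rows, and put $A=GK_{\mathcal I}^{-1}G^H$. Let $g^H$ be the first row of $G$, and let the columns of $O$ be an orthonormal basis of the common null space of the other rows. Then
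$$
1/(A^{-1})_{11}=g^HO(O^HK_{\mathcal I}O)^{-1}O^Hg.
$$
Lemma 1 in dimension $N+11-8p$ gives $\mathbb E(A^{-1})_{11}\le\kappa_{N+8-8p}$. This is at most $2\lambda$, because $\frac12+s(2\lambda)\le N-w/2\le N+8-8p$. Thus $\mathbb E\operatorname{tr}A^{-1}\le16p\lambda$.

Let $P$ project onto the top $4p$ eigenvectors of $A$, so that $A\succeq(4p/\operatorname{tr}A^{-1})P$. By rotational invariance, $P$ is uniformly distributed and independent of the eigenvalues of $A$. The spectrum of its leading $p\times p$ block $P_0$ is distributed as that of $(\Omega_1+\Omega_2)^{-1}\Omega_1$, where $\Omega_1,\Omega_2$ are independent Wishart matrices of order $p$ with $4p$ degrees of freedom. The standard bounds $\mathbb E\|\Omega_2\|\le Cp$ and $\mathbb E\|\Omega_1^{-1}\|\le C/p$ (see the tail estimates in [15]) give $\mathbb E\|P_0^{-1}\|\le C$. Consequently
$$
\mathbb E\|(\Sigma^{-1})_{\mathcal{II}}\|\le\frac{\mathbb E\operatorname{tr}A^{-1}}{4p\lambda}\,\mathbb E\|P_0^{-1}\|\le C.\qquad∎
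$$

*Proof of Theorem 2(a).* The variable $Y=\sqrt{1+\hat d}$ is $M^{-1/2}$-Lipschitz in each $L_j$. Independence and Lemma 4 give $\operatorname{Var}Y\le C(r_1^2+r_2^2)/M$. Since $Y\ge0$, we have $\mathbb E(Y-\|Y\|_2)^2\le2\operatorname{Var}Y$. Finally, Lemma 2 bounds $\big|\|Y\|_2-\sqrt{1+\bar d}\,\big|$. ∎

### E. Entries with finite variance

Constants may now depend on the entry laws and on the bounds in (As3). We use two results of Tao and Vu for i.i.d. entries with zero mean and unit variance.

- If $X$ is $n\times n$ and $A$ is deterministic with $\|A\|\le n^4$, then $\mathbb P(\|(X+A)^{-1}\|\ge n^C)\le Cn^{-2}$ [16, Theorem 2.1].
- The distance from such a vector in $\mathbb C^n$ to a fixed subspace of codimension $d$, with $n^{0.99}\le d<n$, is at least $\sqrt d/2$, except with probability $O(e^{-n^{0.01}})$ [17, Proposition 5.1].

The next lemma adapts their treatment of small singular values to $U^HX$, whose entries need not be independent.

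**Lemma 5.** *Let $x_1\le x_2\le\cdots$ be the eigenvalues of either $U^HWU$ or $W+\Pi^\perp$. Almost surely, for all $\eta\in(0,1)$,*
$$
\limsup_M\frac1M\sum_k\log^2(1+\eta/x_k)\le C\eta^{1/3}.
$$

*Proof.* Since $\int_0^1\log^2(1+\eta/(cy^3))\,dy\le C\eta^{1/3}$, it suffices to show that, almost surely for large $M$,
$$
x_1\ge M^{-C},\qquad x_k\ge c(k/M)^3\quad\text{for }k\ge CM^{0.99}.\tag{21}
$$
Let $A$ consist of the first $m$ columns of $U^HX$, so that $AA^H\preceq NU^HWU$. Following the maximal volume principle [18], choose $m$ rows $U_a$ of $U$ that maximize $|\det U_a|$. By Cramer's rule, the entries of $UU_a^{-1}$ have modulus at most one. Hence $\|U_a^{-1}\|=\|UU_a^{-1}\|\le M$. Partition the rows of $U$, and of the first $m$ columns of $X$, accordingly. Then
$$
A=U_a^H\big(X_a+(U_bU_a^{-1})^HX_b\big).
$$
We have $\|X_b\|\le M^2$ except with probability $M^{-2}$. Conditioning on $X_b$, the first quoted result and the Borel–Cantelli lemma give $\sigma_1\ge M^{-C}$ eventually.

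For $2M^{0.99}\le k\le m$, delete the last $\lceil k/2\rceil$ columns of $A$ to obtain $A'$. The distance from a column of $A'$ to the span of the others equals the distance from a column of $X$ to an independent subspace of codimension at least $k/2$. By the second quoted result and a union bound, all these squared distances are eventually at least $k/8$. Their reciprocals are the diagonal entries of $(A'^HA')^{-1}$, so $\operatorname{tr}(A'^HA')^{-1}\le8M/k$. Considering the $\lfloor k/2\rfloor$ smallest positive eigenvalues of $A'A'^H$ gives $\sigma_k\ge c(k/M)^2$. This proves (21) for $U^HWU$.

If $N\ge M$, the two lists of eigenvalues coincide. Otherwise, the strong law gives $\operatorname{tr}W\le CM$ eventually, and so $W+\Pi^\perp\succeq2I/Z\succeq M^{-C}I$. In (12), require $U^Hv$ to be orthogonal to the bottom $\min(k,m)$ eigenvectors of $U^HWU$, and $v_2$ to be orthogonal to the top $k$ eigenvectors of $W$. On this subspace of codimension at most $2k$,
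$$
c(k/M)^2\|v_1\|^2\le2v^HWv+C(M/k)\|v_2\|^2.
$$
The min-max principle gives (21) for $W+\Pi^\perp$. ∎

*Proof of Theorem 1.* Fix $\eta\in(0,1)$. Write $|A|=\|A\|_F/\sqrt M$ and $\Lambda=1+\ell_1+\ell_2+|\log\eta|$. If $N\ge M$, put $\tau=0$ and $\tilde L(X)=\log(S+\eta^2R)$. If $N<M$, put $\tau=\eta\gamma_N$ and $\tilde L(X)=f_\tau(S+\eta^2R)$.

*Step 1: regularization and truncation.* For $N<M$, (10) gives $\|L-f_\tau(S)\|_F^2\le\Lambda^2\sum_k\log^2(1+\eta/\sigma_k)$. In both regimes,
$$
\delta(S+\tau I,\;S+\tau I+\eta^2R)=\big\|\log\big(I+\eta^2(W+\tau R^{-1})^{-1}\big)\big\|_F,
$$
and $W+\tau R^{-1}\succeq\eta(W+\Pi^\perp)$. By Part A and Lemma 5, $\limsup|L-\tilde L(X)|/\Lambda\le C\eta^{1/6}$ almost surely.

From (8) and (9) we also obtain, for any $X,X'$,
$$
|\tilde L(X)-\tilde L(X')|\le\frac{2\Lambda\|X-X'\|_F}{\eta\sqrt{MN}}.\tag{22}
$$
Truncate, center and rescale the entries to get a bounded array $X'$ with unit variance and $\mathbb E|X_{11}-X'_{11}|^2\le\eta^4$. The strong law, applied to the nested $M\times\lceil CM\rceil$ corners, gives
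$$
\limsup_M|L-\tilde L(X')|/\Lambda\le C\eta^{1/6}\quad\text{almost surely}.\tag{23}
$$

*Step 2: replacement of columns.* We use Lindeberg's method, as in [19]. In this step only, constants may depend on $\eta$. Suppose that all columns are independent, and that each has either the truncated law or the circular Gaussian law. Such a column $x$ satisfies $\|x^HAx-\operatorname{tr}A\|_p\le C_p\|A\|_F$ for fixed $A$ [20, Lemma B.26].

Let $\Phi=\|\tilde L_1-\tilde L_2\|_F^2$ and $a=|\tilde L_1(0)-\tilde L_2(0)|$. Fix a column $x$, say of the first sample. Let $\Phi_0$, $\Xi$ and $\Sigma$ be the values of $\Phi$, $\tilde L_1-\tilde L_2$ and $S+\eta^2R+\tau I$ when $x$ is set to zero. By (22), $|\Xi|$ has $L^4$ norm at most $a+C\Lambda$.

Put $G_t=(\Sigma+tI)^{-1}$ and $y=R^{1/2}x/\sqrt N$. The Sherman–Morrison formula gives
$$
\Phi-\Phi_0=2\operatorname{tr}[\Xi\Delta]+\operatorname{tr}\Delta^2,\qquad \Delta=\int\frac{G_tyy^HG_t}{1+y^HG_ty}\,\omega(dt).
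$$
Here $\omega$ is Lebesgue measure on $(0,\infty)$ plus, if $N<M$, a signed atom $\tau\log\tau$ at zero. Define $\Delta'$ by replacing $y^HG_ty$ in the denominator with its mean over $x$. We have
$$
R\preceq\eta^{-2}\Sigma,\qquad \int\Sigma G_t^2\,|\omega|(dt)\preceq\Lambda I.\tag{24}
$$

Condition on the other columns. For $P\succeq0$, (24) and the quadratic form bound give
$$
\|y^HG_tPG_ty\|_p\le C_p\frac{\operatorname{tr}[P\Sigma G_t^2]}M,\qquad \|y^HG_ty-\mathbb E_x\,y^HG_ty\|_p\le\frac{C_p}{\sqrt M}.
$$
By the Minkowski and Hölder inequalities, $\operatorname{tr}[P\Delta]$, $\operatorname{tr}[P\Delta']$ and $\sqrt M\operatorname{tr}[P(\Delta-\Delta')]$ have $L^p$ norms at most $C_p\Lambda\operatorname{tr}P/M$. With $P=I$, the same estimates bound the trace norms of $\Delta$, $\Delta'$ and $\sqrt M(\Delta-\Delta')$. Taking for $P$ the positive and negative parts of $\Xi$, we conclude that
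$$
\|\Phi-\Phi_0\|_4\le C\Lambda(\Lambda+a),\tag{25}
$$
and that replacing $\Delta$ by $\Delta'$ changes $\mathbb E\Phi$ by at most $C\Lambda(\Lambda+a)/\sqrt M$.

The mean of $\operatorname{tr}[\Xi\Delta']$ does not depend on the law of $x$. The mean of $\operatorname{tr}\Delta'^2$ depends on that law only through a term bounded by
$$
\iint\operatorname{Var}_x(y^HG_tG_{t'}y)\,|\omega|(dt)|\omega|(dt')\le\frac C{M^2}\operatorname{tr}\Big[\Big(\int\Sigma G_t^2\,|\omega|(dt)\Big)^2\Big]\le\frac{C\Lambda^2}M.
$$

Let $M\phi^2$, with $\phi\ge0$, be the value of $\mathbb E\Phi$ when all columns are Gaussian. By (22), $a\le\phi+C\Lambda$. Replacing the $N_1+N_2\le CM$ columns one at a time gives $|\mathbb E\Phi-M\phi^2|\le C\sqrt M\Lambda(\Lambda+\phi)$.

Since $\Phi_0$ does not depend on $x$, (25) also bounds the martingale differences obtained by revealing the columns one by one. Burkholder's inequality then yields
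$$
\|\Phi/M-\phi^2\|_4\le C\Lambda(\Lambda+\phi)/\sqrt M.
$$
By the Borel–Cantelli lemma, $\Phi/M-\phi^2=o(\Lambda(\Lambda+\phi))$ almost surely for the truncated arrays. This implies $\sqrt{\Phi/M}-\phi=o(\Lambda)$.

*Step 3: identification.* Combining this with (23), almost surely
$$
\limsup_M\frac{|\sqrt{\hat d}-\phi|}{1+\ell_1+\ell_2}\le C\eta^{1/6}(1+|\log\eta|).\tag{26}
$$
The deterministic sequence $\phi$ does not depend on the entry laws, so (26) also holds for circular Gaussian arrays. For those arrays, Theorem 2(a) shows that $(\sqrt{\hat d}-\sqrt{\bar d})/(1+\ell_1+\ell_2)\to0$ in probability. Here we use $|\sqrt x-\sqrt y|\le\epsilon+\sqrt{2\epsilon}$ with $\epsilon=|\sqrt{1+x}-\sqrt{1+y}|$.

Hence (26) holds with $\sqrt{\bar d}$ in place of $\sqrt{\hat d}$. We apply the triangle inequality for the original arrays and let $\eta\to0$ along a sequence, which proves the theorem. ∎
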